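# Graded Sequent Calculi for First-Order Minimal Entailment in Finite-Valued Logics, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal entailment draws conclusions from the least inconsistent models of a theory. Geibinger and Tompits axiomatised it for finite-valued propositional logics, leaving predicate logic and lattice-based preferences open. We give a uniform family of sequent calculi for all finite-valued first-order logics and all preorders on their truth values. Theories are finite, and models are compared with the domain and the function symbols held fixed. The calculi use anti-sequents graded by ordinals. Finite grades, and hence finite proofs, give soundness and completeness for $\exists^*\forall$-premisses without proper function symbols. Grade $\omega$ does so for $\exists^*\forall^*$-premisses, and grade $\delta^1_2$ for arbitrary premisses over countable domains. For the paraconsistent logics of Priest and of Arieli and Avron, among others, the prefix classes are maximal and the two infinite grades cannot be lowered. Over arbitrary domains, $\forall\exists$-premisses already make entailment in these logics as hard as second-order validity.

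## 1 Introduction

A contradiction need not make a body of knowledge useless. Paraconsistent logics respect this, but many of them give up inferences such as disjunctive syllogism even where nothing is contradictory. Priest [19] and Arieli and Avron [1] recover these inferences by attending only to models that are as consistent as possible. The resulting relations are nonmonotonic and closely related to circumscription [15].

Geibinger and Tompits [9] gave a sound and complete sequent calculus for minimal entailment in any finite-valued propositional logic, with any set of truth values to be minimised. Following Bonatti and Olivetti [5], they combine a calculus for validity with a *rejection calculus* for invalidity, which certifies that a better model exists. They name two open directions: more general lattice-based entailment relations, and predicate logic. The second faces an evident obstacle, since first-order invalidity is not recursively enumerable.

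In this paper, we extend their theorem in both directions. We allow any finite-valued first-order logic and, for each predicate, any preorder on the truth values. This includes the orders of finite bilattices, as well as circumscription with fixed and varying predicates. In place of the rejection calculus, we use anti-sequents carrying an ordinal *grade*, which measures how long the construction of a better model can be continued. This yields a calculus $\mathsf{ME}^\kappa$ for each countable ordinal $\kappa$.

The table summarises the results. Premisses and conclusions form finite sets, and conclusions are otherwise unrestricted.

| Premisses | Domains | Adequate grade | Complexity |
|---|---|---|---|
| $\exists^*\forall$, no proper function symbols | all | finite, computable | recursively enumerable |
| $\exists^*\forall^*$ | all | $\omega$ | $\Pi^1_1$-complete, already for $\forall\forall$ |
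| arbitrary | countable | $\delta^1_2$ | $\Pi^1_2$-complete, already for $\forall\exists$ |
| arbitrary | all | – | that of second-order validity, already for $\forall\exists$ |

The adequacy results (Theorem 3.3) hold for all logics and preorders. The lower bounds (Theorem 5.1) hold for the four concrete inference relations of [9], and for every non-trivial preorder in a logic with a few standard operators. They classify all prefix classes of function-free premisses.

As to earlier calculi, Golan [10] gave a further finitary system for minimally inconsistent $\mathbf{LP}$. Milnikel [16] added infinitary rules to the Bonatti–Olivetti method for predicate default logic and related $\Pi^1_1$-complete formalisms. We know of no earlier complete sequent calculus for minimal entailment over countable domains from arbitrary first-order premisses, even in the two-valued case.

The closest complexity results are due to Schlipf [20, 21]. He showed that classical circumscription over countably infinite models is $\Pi^1_2$-complete and defines exactly the $\Delta^1_2$ structures, and that over arbitrary models it is sensitive to the continuum hypothesis. Our lower bounds locate the responsible prefixes and reach $\mathbf{LP}$, which has no classical negation. Kolaitis and Papadimitriou [14] showed that existential sentences have first-order circumscriptions. Di Stefano et al. [7] proved minimal-model reasoning undecidable in weak description logics. The idea behind our grades is the ordinal approximation of game formulas, due to Svenonius [22] and Vaught [24].

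Section 2 fixes the notation, and Section 3 develops the general method. Section 4 specialises it to three- and four-valued logics. Section 5 proves optimality, and Section 6 concludes.

## 2 Preliminaries

**Syntax and Semantics of Finite-Valued First-Order Logics.** A logic $\mathcal L$ has a finite set $V$ of truth values and a set $V^+\subset V$ of designated values, with $\mathbf t\in V^+$ and $\mathbf f\in V^-:=V\setminus V^+$. It has finitely many connectives $\circ$, with truth functions $f_\circ$. It also has finitely many quantifiers $Q$, each with a function $f_Q$ from the non-empty subsets of $V$ to $V$ (cf. Zach [25]).

Signatures are finite and may contain predicate and function symbols of any arity, including $0$. A function symbol is *proper* if it is not a constant. We distinguish bound variables $x,y,\dots$ from free variables $a,\dots$, of which there are countably infinitely many. A *theory* is a finite set of sentences.

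An *interpretation* $I$ has a non-empty domain $D$, whose elements also serve as their own names. It interprets function symbols as usual and gives a truth value to each *cell*, i.e., each atom $P(\bar d)$ with $\bar d$ in $D$. Equations are further atoms. They take the value $\mathbf t$ if both sides denote the same element, and $\mathbf f$ otherwise. The value of $Qx\,\varphi(x)$ is $f_Q(X)$, where $X$ is the set of values of $\varphi(d)$ for $d\in D$. A *model* of a theory designates all of its members.

Whenever we speak of prefixes, we assume that $f_\forall(X)\in V^+$ iff $X\subseteq V^+$, and that $f_\exists(X)\in V^+$ iff $X\cap V^+\ne\emptyset$. An $\exists^*\forall^*$-theory consists of prenex sentences with prefixes of that form, and similarly for other prefixes. Quantifiers of the stated prefix may be missing.

**Minimal Entailment.** A *preference* assigns a preorder $\preceq_P$ on $V$ to each predicate symbol $P$ (cf. [1, 2]). Its strict part is written $\prec_P$. We put $J\le I$ if $J$ and $I$ share their domain and functions, and the value of each cell $P(\bar d)$ in $J$ is $\preceq_P$ its value in $I$. We put $J<I$ if moreover $I\not\le J$. A model $I$ of $\Gamma$ is *minimal* if no $J<I$ is a model of $\Gamma$.

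A *countermodel* for theories $\Gamma,\Delta$ is a minimal model of $\Gamma$ that designates no member of $\Delta$. We write $\Gamma\models^{\min}\Delta$ if there is no countermodel, and $\Gamma\models^{\min}_c\Delta$ if there is no countable (possibly finite) one. Symbols absent from $\Gamma\cup\Delta$ affect neither relation.

Holding the domain fixed is the convention of circumscription. Other comparisons have been proposed for first-order $\mathbf{LP}$ (see [6]), and we do not treat them.

**Three- and Four-Valued Paraconsistent Logics.** Minimising a set $\mathcal I\subseteq V$, as in [9], is the special case in which $v\preceq_P w$ iff $v\notin\mathcal I$ or $w\in\mathcal I$.

The logic $\mathbf{LP}$ has the truth order $\mathbf f<\mathbf b<\mathbf t$, with $V^+=\{\mathbf b,\mathbf t\}$. Negation exchanges $\mathbf t$ and $\mathbf f$ and fixes other values. The operators $\wedge,\forall$ are meets, and $\vee,\exists$ are joins. The logic $\mathbf P$ adds a constant $\mathrm F$ for $\mathbf f$ and an implication: $\varphi\supset\psi$ has the value of $\psi$ if $\varphi$ is designated, and $\mathbf t$ otherwise. The logic $\mathbf F$ further adds an undesignated value $\mathbf n$ between $\mathbf f$ and $\mathbf t$, incomparable with $\mathbf b$, and constants for $\mathbf b$ and $\mathbf n$. The four relations of [9] minimise $\{\mathbf b\}$ in $\mathbf{LP}$, $\mathbf P$ and $\mathbf F$, and $\{\mathbf b,\mathbf n\}$ in $\mathbf F$.

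## 3 Sequent Calculi for General First-Order Minimal Entailment

Fix a logic, a signature and a preference. We first introduce graded anti-sequents, then give the calculi with their soundness and completeness theorems, and finally determine adequate grades. We use sets of truth values as signs, as Hähnle [11] does.

**Definition 3.1.** A *constraint* has the form $\varphi:S$ or $[x]\varphi(x):S$, where $S\subseteq V$. The first is satisfied if the value of $\varphi$ lies in $S$. The second, called *universal*, is satisfied if the value of $\varphi(d)$ lies in $S$ for every $d\in D$. We write $\varphi:v$ for $\varphi:\{v\}$, and call $A:v$ a *literal* if $A$ is an atom.

Literals and universal constraints are *reduced*. The other constraints have *alternatives*, which are lists of constraints:

1. $A:S$, for atomic $A$, has the alternative $A:v$ for each $v\in S$.
2. $\circ(\varphi_1,\dots,\varphi_r):S$ has the alternative $\varphi_1:v_1,\dots,\varphi_r:v_r$ whenever $f_\circ(v_1,\dots,v_r)\in S$.
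3. $Qx\,\varphi(x):S$ has, whenever $f_Q(X)\in S$, the alternative consisting of $[x]\varphi(x):X$ and $\varphi(t_v):v$ for all $v\in X$. The terms $t_v$ are its *witnesses*.

An expression is *closed* if it has no free variables; it may contain names. A closed unreduced constraint is satisfied iff one of its alternatives, with witnesses from $D$, is satisfied.

Give literals rank $0$. Otherwise, if $\varphi$ has $k$ occurrences of connectives and quantifiers, give $\varphi:S$ rank $2k+1$ and $[x]\varphi:S$ rank $2k+2$. Passing to an alternative, or instantiating a universal constraint, lowers the rank. Induction on rank therefore yields the following.

**Lemma 3.1.** *Let $J$ be an interpretation and $K$ a set of closed constraints that is* saturated, *meaning that:*

- *$K$ includes an alternative of each of its unreduced members;*
- *for each $[x]\varphi(x):S$ in $K$ and each $d\in D$, $K$ contains $\varphi(t):S$ for some $t$ denoting $d$.*

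*If $J$ satisfies the literals of $K$, then it satisfies $K$.*

A set of closed constraints is *compatible* with $I$ if some $J\le I$ satisfies its literals. Cells that are not mentioned can keep their values from $I$, so this amounts to three conditions:

- (C1) each literal on an equation is satisfied by $I$;
- (C2) for each literal $P(\bar t):v$, we have $v\preceq_P w$, where $w$ is the value of $P(\bar t)$ in $I$;
- (C3) no two literals give different values to the same cell.

In particular, a set is compatible if all of its finite subsets are.

**Definition 3.2.** An *anti-sequent* is a finite list $\Phi$ of constraints. It is *reduced* if all its members are. A *step* replaces the leftmost unreduced member by an alternative. A *reduct* of $\Phi$ is a reduced anti-sequent reached by zero or more steps. For reduced $\Phi$, the anti-sequent $\Phi+t$ is $\Phi$ followed by $\varphi(t):S$ for all $[x]\varphi(x):S$ in $\Phi$.

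Every sequence of steps terminates, because a step replaces a constraint by finitely many of lower rank.

**Definition 3.3.** For a closed anti-sequent $\Phi$ and an ordinal $\alpha$, we define when the *graded anti-sequent* $\Phi^\alpha$ *holds* in $I$:

1. If $\Phi$ is reduced, $\Phi^0$ holds iff $\Phi$ is compatible with $I$.
2. If $\Phi$ is reduced and $\alpha>0$, $\Phi^\alpha$ holds iff $(\Phi+d)^\beta$ holds for all $\beta<\alpha$ and $d\in D$.
3. Otherwise, $\Phi^\alpha$ holds iff $\Psi^\alpha$ holds for some $\Psi$ obtained by a step with witnesses from $D$.

Terms matter here only through their denotations, as this is true of (C1)–(C3). Free variables are evaluated by an assignment. In semantic arguments, reducts take their witnesses from $D$. Three properties will be used repeatedly:

- (H1) $\Phi^\alpha$ holds iff $\Psi^\alpha$ holds for some reduct $\Psi$ of $\Phi$.
- (H2) If $\Phi^\alpha$ holds and $\beta\le\alpha$, then $\Phi^\beta$ holds.
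- (H3) If some $J\le I$ satisfies $\Phi$, then $\Phi^\alpha$ holds for every $\alpha$.

Property (H1) iterates clause 3. For (H2), we may thus assume that $\Phi$ is reduced. The case $\beta>0$ is immediate from clause 2. If $\beta=0<\alpha$, then some reduct of some $\Phi+d$ is compatible, and it contains the literals of $\Phi$. Property (H3) follows by induction on $\alpha$, since $J$ satisfies some reduct $\Psi$ and then every $\Psi+d$.

**Definition 3.4.** For an atom $A=P(\bar t)$ and $w\in V$, the *test* $T_\Gamma(A,w)$ is the anti-sequent consisting of $\gamma:V^+$ for all $\gamma\in\Gamma$, and of $A:\{v\mid v\prec_P w\}$. A model $I$ of $\Gamma$ is *$\kappa$-minimal* if $T_\Gamma(A,w)^\kappa$ fails in $I$ whenever $A$ is a cell with value $w$.

A model $I$ is non-minimal iff some $J\le I$ satisfies one of these tests. By (H3), every $\kappa$-minimal model is therefore minimal. By (H2), it is also $\kappa'$-minimal for all $\kappa'\ge\kappa$.

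**Definition 3.5.** Let $\kappa$ be a countable ordinal. An $\mathsf{ME}^\kappa$-*sequent* is a quadruple $\mathfrak S=\Sigma;\Gamma\Rightarrow\Delta;\Omega$ without names. Here $\Sigma$ is a finite set of constraints, $\Gamma$ and $\Delta$ are theories, and $\Omega$ is a finite set of anti-sequents with grades at most $\kappa$.

An interpretation with an assignment *falsifies* $\mathfrak S$ if it satisfies $\Sigma$, designates no member of $\Delta$, and makes all members of $\Omega$ fail. The sequent is *$\kappa$-true* if no $\kappa$-minimal model of $\Gamma$ falsifies it under any assignment.

We write $\mathfrak S[\dots]$ for the result of adding the listed constraints to $\Sigma$, or the listed graded anti-sequent to $\Omega$. We say that $\Sigma$ *certifies* a reduced $\Phi$ if the syntactic forms of (C1)–(C3) are met:

- each literal of $\Phi$ on an equation belongs to $\Sigma$;
- for each $P(\bar t):v$ in $\Phi$, some $P(\bar t):w$ with $v\preceq_P w$ belongs to $\Sigma$;
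- for all $P(\bar t):v$ and $P(\bar u):v'$ in $\Phi$ with $v\neq v'$, some $(t_i=u_i):\mathbf f$ belongs to $\Sigma$.

**Definition 3.6.** The calculus $\mathsf{ME}^\kappa$ has the postulates of Figure 1. Its proofs are well-founded trees.

| Rule | Premisses | Condition |
|---|---|---|
| $(s_0)$ | none | $\Sigma$ contains literals $A:v$ and $A:w$ with $v\ne w$ |
| $(s_1)$ | $\mathfrak S[\gamma:V^+\ (\gamma\in\Gamma),\ \delta:V^-\ (\delta\in\Delta)]$ | none |
| $(s_2)$ | $\mathfrak S[\Lambda]$ for every alternative $\Lambda$ of $R$, with distinct new variables as witnesses | $R\in\Sigma$ is unreduced |
| $(s_3)$ | $\mathfrak S[\varphi(t):S]$ | $[x]\varphi(x):S$ is in $\Sigma$ |
| $(s_4)$ | $\mathfrak S[A:v]$ for every $v\in V$ (only $\mathbf t,\mathbf f$ for equations) | $A$ is an atom |
| $(s_5)$ | $\mathfrak S[(t=t):\mathbf t]$ | $t$ is a term |
| $(s_6)$ | $\mathfrak S[A(u):v]$ | literals $(t=u):\mathbf t$ and $A(t):v$ are in $\Sigma$ |
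| $(r_0)$ | none | $\Phi^0\in\Omega$ is reduced and certified by $\Sigma$ |
| $(r_1)$ | $\mathfrak S[\Psi^\alpha]$ | $\Phi^\alpha\in\Omega$, and $\Psi$ arises from $\Phi$ by a step with arbitrary witnesses |
| $(r_2)$ | $\mathfrak S[(\Phi+a)^\beta]$ for every $\beta<\alpha$, with $a$ new | $\Phi^\alpha\in\Omega$ is reduced and $\alpha>0$ |
| $(m)$ | $\mathfrak S[T_\Gamma(P(\bar t),w)^\kappa]$ | $P(\bar t):w$ is in $\Sigma$ |

*Figure 1: Postulates of $\mathsf{ME}^\kappa$. Each has the conclusion $\mathfrak S=\Sigma;\Gamma\Rightarrow\Delta;\Omega$.*

Read upwards, the $s$-rules describe a putative countermodel. Rule $(m)$ starts an attempt to improve it at one cell, and the $r$-rules carry out the attempt. Rule $(r_1)$ chooses a single alternative, as the rules of a rejection calculus do. Rule $(r_2)$ confronts the choices made so far with an arbitrary element. Only $(r_2)$ can have infinitely many premisses, so for finite $\kappa$ all proofs are finite.

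**Theorem 3.1 (Soundness).** *Every sequent provable in $\mathsf{ME}^\kappa$ is $\kappa$-true.*

*Proof.* Let a $\kappa$-minimal model $I$ of $\Gamma$ falsify the conclusion of a rule. We show that it falsifies a premiss, after changing the assignment on new variables if necessary.

For the $s$-rules, this is immediate from the semantics of constraints. Rule $(r_0)$ cannot apply, since a certified $\Phi$ is compatible with any interpretation satisfying $\Sigma$. For $(r_1)$, failure of $\Phi^\alpha$ implies failure of $\Psi^\alpha$. For $(r_2)$, some $(\Phi+d)^\beta$ with $\beta<\alpha$ fails, and we assign $d$ to $a$. For $(m)$, the added test fails because $I$ is $\kappa$-minimal. Induction on proofs now gives the claim. □

**Theorem 3.2 (Completeness).** *Every $\mathsf{ME}^\kappa$-sequent $\Sigma;\Gamma\Rightarrow\Delta;\Omega$ that is not provable is falsified by a countable $\kappa$-minimal model of $\Gamma$.*

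*Proof.* A *task* is a rule together with the data of an application, other than the context and the new variables. There are countably many tasks. List them so that each occurs infinitely often.

Starting from the given sequent, go through the list. Whenever the current task is applicable, pass to an unprovable premiss. Such a premiss exists because the conclusion is unprovable. In particular, no rule without premisses is ever applicable. The sequents only grow, so every task that becomes applicable is eventually performed. Let $\Sigma^*$ and $\Omega^*$ be the unions of their first and last components.

By $(s_4)$ and $(s_0)$, $\Sigma^*$ gives each atom exactly one value, which is $\mathbf t$ or $\mathbf f$ for equations. By $(s_5)$ and $(s_6)$, the equations with value $\mathbf t$ form a congruence on terms that respects these values. Let $I$ be the quotient of the term algebra, with cells valued according to $\Sigma^*$, and assign to each variable its class. Then $\Sigma^*$ contains exactly the literals satisfied by $I$.

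By $(s_2)$ and $(s_3)$, $\Sigma^*$ is saturated, so $I$ satisfies it by Lemma 3.1. By $(s_1)$, $I$ is a model of $\Gamma$ designating no member of $\Delta$.

Next, every $\Phi^\alpha\in\Omega^*$ fails in $I$. We use induction on $\alpha$, with a side induction along the terminating step relation.

- Let $\Phi$ be unreduced. By $(r_1)$, $\Psi^\alpha\in\Omega^*$ for every result $\Psi$ of a step, and all of these fail. Each element is denoted by a term, so $\Phi^\alpha$ fails.
- Let $\Phi$ be reduced and $\alpha>0$. By $(r_2)$, some $(\Phi+a)^\beta$ with $\beta<\alpha$ is in $\Omega^*$ and fails. Hence $\Phi^\alpha$ fails.
- Let $\Phi$ be reduced and $\alpha=0$. If $\Phi$ were compatible, finitely many literals satisfied by $I$ would certify it. Then $(r_0)$ would have become applicable.

Finally, by $(m)$, $\Omega^*$ contains the test of grade $\kappa$ for each cell and its value. Thus $I$ is $\kappa$-minimal. □

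It remains to choose $\kappa$. Let $\delta^1_2$ be the least ordinal that is not the order type of a (lightface) $\Delta^1_2$ well-ordering of a set of natural numbers. It is countable. We write $\Gamma\vdash^\kappa\Delta$ if $\emptyset;\Gamma\Rightarrow\Delta;\emptyset$ is provable in $\mathsf{ME}^\kappa$.

**Theorem 3.3 (Adequacy).** *For every finite-valued logic, every preference, and all theories $\Gamma$ and $\Delta$, the following hold.*

1. *Let $\Gamma$ be an $\exists^*\forall$-theory without proper function symbols, and let $c$ be the number of its constants plus the number of its occurrences of $\exists$. Then $\Gamma\models^{\min}\Delta$ iff $\Gamma\vdash^{c+2}\Delta$. For quantifier-free $\Gamma$, grade $0$ suffices.*
2. *If $\Gamma$ is an $\exists^*\forall^*$-theory, then $\Gamma\models^{\min}\Delta$ iff $\Gamma\vdash^\omega\Delta$.*
3. *For arbitrary $\Gamma$, we have $\Gamma\models^{\min}_c\Delta$ iff $\Gamma\vdash^{\delta^1_2}\Delta$.*

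*In cases 1 and 2, the minimal models of $\Gamma$ are exactly its $\kappa$-minimal models for the stated $\kappa$, and $\models^{\min}$ agrees with $\models^{\min}_c$.*

For the proof, call the passage from a reduced $\Psi$ to a reduct of $\Psi+d$ a *$d$-move*. Moves never remove reduced constraints. If $\Psi$ holds at grade $\alpha+1$, then for each $d$ some $d$-move leads to an anti-sequent that holds at grade $\alpha$.

**Lemma 3.2.** *Let $I$ be countable, and let $H$ be a set of closed reduced anti-sequents, each compatible with $I$. Suppose that for all $\Psi\in H$ and $d\in D$, some $d$-move leads from $\Psi$ into $H$. Then every closed $\Phi$ with a reduct in $H$ is satisfied by some $J\le I$.*

*Proof.* List $D$ so that each element occurs infinitely often. Starting from the given reduct, make the corresponding moves within $H$. Let $K$ contain all constraints that appear from $\Phi$ onwards, including those in intermediate steps. Then $K$ is saturated. Any finitely many of its literals lie in one member of $H$, so $K$ is compatible. Apply Lemma 3.1. □

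*Proof of Theorem 3.3.* For parts 1 and 2, it suffices by Theorems 3.1 and 3.2 to show that every minimal model is $\kappa$-minimal. So let $I$ be a model of $\Gamma$, let $A$ be a cell with value $w$, and suppose that $T_\Gamma(A,w)^\kappa$ holds. We construct a model $J<I$.

Choose a reduct $\Psi_0$ of the test that holds at grade $\kappa$. It contains a literal $A:v$ with $v$ strictly below $w$. Consider $\gamma=\exists\bar x\forall\bar y\,\psi(\bar x,\bar y)$ in $\Gamma$. The steps leading to $\Psi_0$ supply a witness with a designated value for each existential quantifier in turn. They thus yield elements $\bar e_\gamma$ and a constraint $\forall\bar y\,\psi(\bar e_\gamma,\bar y):S$ with $S\subseteq V^+$. Call the formulas $\psi(\bar e_\gamma,\bar d)$ the *instances* of $\gamma$. It suffices to find $J\le I$ that satisfies $A:v$ and designates all instances.

Say that a set of constraints *secures* a quantifier-free formula if it contains a literal for each of its atoms, and these values make the formula designated. For $S\subseteq V^+$, reducing $\forall y\,\chi:S$ produces $[y]\chi:X$ with $X\subseteq V^+$, and reducing a quantifier-free $\chi:S$ secures $\chi$. Hence $\psi(\bar e_\gamma,d_1,\dots,d_m)$ is secured after any sequence of moves from $\Psi_0$ that includes moves for $d_1,\dots,d_m$ in this order. If $\Gamma$ is quantifier-free, $\Psi_0$ itself secures it, which settles the case of grade $0$.

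*Part 2.* Here $\Psi_0$ holds at every finite grade. So any finitely many instances are secured by a compatible extension of $\Psi_0$. They are therefore designated in some $J\le I$ satisfying $A:v$. The set of all $J\le I$ is a product of finite sets, and each requirement concerns finitely many cells. By Tychonoff's theorem, one $J$ meets all the requirements.

*Part 1.* Choose a non-empty $C\subseteq D$, with at most $c+1$ elements, containing all $\bar e_\gamma$ and the values of the constants of $\Gamma$. One move for each element of $C$ leads to some $\Psi$ that holds at grade $1$. For every $d\notin C$, choose a compatible $\Psi_d$ reached from $\Psi$ by a $d$-move. Let $K$ consist of the literals of $\Psi$ and, for each $d\notin C$, the literals of $\Psi_d$ on the atoms of the instances $\psi(\bar e_\gamma,d)$. Then $K$ contains $A:v$ and secures all instances.

We check that $K$ is compatible. Conditions (C1) and (C2) are inherited. Each $\Psi_d$ extends $\Psi$, so (C3) could only fail for literals taken from $\Psi_d$ and $\Psi_{d'}$ with $d\neq d'$. If they concern the same cell, its arguments lie in $(C\cup\{d\})\cap(C\cup\{d'\})=C$. The cell then comes from an atom of a matrix $\psi$ in which the universal variable does not occur. That atom also occurs in the instances at elements of $C$, which $\Psi$ secures. So $\Psi$ already gives the cell a value, and both literals agree with it.

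*Part 3.* If $\Gamma\not\vdash^{\delta^1_2}\Delta$, Theorem 3.2 gives a countable countermodel. Conversely, let $I$ be a countable countermodel. Let $H_\alpha$ be the set of closed reduced anti-sequents that hold in $I$ at grade $\alpha$. These sets are countable and decreasing, so $H_\alpha=H_{\alpha+1}$ for some countable $\alpha$. Lemma 3.2 applies to this set. Any test holding at grade $\alpha$ would thus contradict the minimality of $I$. So $I$ is $\alpha$-minimal.

To bound $\alpha$, consider the triples $(I',W,h)$ such that:

- $I'$ is a model of $\Gamma$ on a subset of $\mathbb N$ that designates no member of $\Delta$;
- $W$ is a well-ordering of a subset of $\mathbb N$ with a greatest element;
- $h$ is a set of graded anti-sequents obeying the clauses of Definition 3.3 for $I'$, with grades from $W$;
- according to $h$, all tests of Definition 3.4 fail at the greatest grade.

Apart from the well-foundedness of $W$, these conditions are arithmetical. So the triples form a $\Pi^1_1$ set, which we have just shown to be non-empty. By the Novikov–Kondo–Addison basis theorem, every non-empty $\Sigma^1_2$ set of reals has a $\Delta^1_2$ member [18, Section 4E]. Since $I'$ and $W$ determine $h$, such a member provides a $\beta$-minimal countermodel with $\beta<\delta^1_2$. This model is $\delta^1_2$-minimal, so $\Gamma\not\vdash^{\delta^1_2}\Delta$ by Theorem 3.1. □

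The propositional setting of [9] is the case of grade $0$. Their sequents, which minimise selected atoms and assume some of them to take values in $\mathcal I$, are expressed by the choice of the preorders and by constraints $p:\mathcal I$.

Finite grades also suffice for many theories outside case 1, and we can say exactly for which. Regard an interpretation as a classical structure with one relation for each pair of a predicate and a truth value. The following is a boundedness theorem in the spirit of [3, 14].

**Theorem 3.4.** *The minimal models of a theory $\Gamma$ are axiomatisable by a set of classical first-order sentences iff, for some finite $n$, they are all $n$-minimal. In that case, for all $\Delta$, we have $\Gamma\models^{\min}\Delta$ iff $\Gamma\vdash^n\Delta$.*

*Proof.* For finite $n$, Definition 3.3 effectively expresses "$\Phi^n$ holds" by a first-order formula. This gives the direction from right to left.

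Conversely, suppose that the minimal models are axiomatisable but no $n$ works. By (H2) and the finiteness of the signature, there are $P$ and $w$ such that, for every $n$, some minimal model has a $P$-cell $A$ of value $w$ for which $T_\Gamma(A,w)^n$ holds. By compactness, one minimal model $I$ and one cell do this for all $n$. Every consistent set of sentences in a finite signature has a countable recursively saturated model [4], so we may take $I$ to be of this kind.

Let $H$ contain the closed reduced anti-sequents that hold at all finite grades. If $\Phi$ holds at all finite grades, it has a reduct in $H$. Indeed, up to the choice of witnesses it has finitely many reducts. One of them works for infinitely many grades, hence for all, and recursive saturation supplies common witnesses. Applying this to each $\Psi+d$ with $\Psi\in H$ shows that $H$ meets the hypothesis of Lemma 3.2. Applying it to the test then contradicts the minimality of $I$.

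The last claim follows from Theorems 3.1 and 3.2. □

## 4 Calculi for Three- and Four-Valued Paraconsistent Predicate Logics

Theorem 3.3 yields calculi for the first-order versions of the four relations of [9]. In $\mathbf{LP}$ and $\mathbf P$, rule $(m)$ is only useful for $w=\mathbf b$, where it reads

$$\frac{\Sigma,A:\mathbf b;\ \Gamma\Rightarrow\Delta;\ \Omega,\ \langle\Gamma:\{\mathbf b,\mathbf t\},\ A:\{\mathbf f,\mathbf t\}\rangle^\kappa}{\Sigma,A:\mathbf b;\ \Gamma\Rightarrow\Delta;\ \Omega}.$$

Certification allows an anti-sequent to give an atom the value $\mathbf b$ only if $\Sigma$ does. For $\mathbf F$ with $\mathcal I=\{\mathbf b\}$, the last sign becomes $\{\mathbf f,\mathbf n,\mathbf t\}$. For $\mathcal I=\{\mathbf b,\mathbf n\}$, it remains $\{\mathbf f,\mathbf t\}$, and the rule also applies to $A:\mathbf n$. Minimisation along the knowledge order of any finite bilattice is obtained in the same way.

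**Example 4.1.** In $\mathbf{LP}$, let $\Gamma=\{\forall x\,P(x),\ \forall x\,\neg(P(x)\wedge\neg R(x))\}$. We prove $\Gamma\vdash^2\forall x\,R(x)$, working upwards.

Rules $(s_1)$ and $(s_2)$ give $R(a):\mathbf f$ for a new variable $a$. After instantiating and decomposing the premisses, $(s_0)$ closes all branches except those containing $P(a):\mathbf b$. There we apply $(m)$. With $(r_1)$, we choose $X=\{\mathbf t\}$ at both quantifiers and the value $\mathbf t$ for every atom, and we do the same after each use of $(r_2)$. Since $\mathbf t$ lies below every value in the preference, the resulting anti-sequents of grade $0$ are certified once $(s_4)$ has been applied to their atoms.

Adding the premiss $\neg R(e)$, for a constant $e$, defeats the conclusion. A countermodel has one element, with $P(e)$ valued $\mathbf b$ and $R(e)$ valued $\mathbf f$.

## 5 Optimality of the Calculi

The lower bounds require some expressive power.

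**Definition 5.1.** A logic with one preorder $\preceq$, used for all predicates, is *rich* if:

- $v\prec w$ holds for some values $v,w$;
- it has $\forall$ and $\exists$ as in Section 2, and connectives $\wedge,\vee$ that behave classically with respect to designation;
- it has possibly defined connectives $\mathbf I$ and $\mathbf C$, where $\mathbf I\varphi$ is designated iff the value of $\varphi$ is not $\preceq$-minimal, and $\mathbf C\varphi$ is designated iff it is.

Connectives $\mathbf I$ and $\mathbf C$ are also assumed in [9]. The logics $\mathbf P$ and $\mathbf F$ are rich for the preferences of Section 2. To see this, put ${\sim}\varphi:=\varphi\supset\mathrm F$ and $\mathbf C\varphi:={\sim}\mathbf I\varphi$. For $\{\mathbf b\}$, take $\mathbf I\varphi:=\varphi\wedge\neg\varphi$. For $\{\mathbf b,\mathbf n\}$, take $\mathbf I\varphi:=(\varphi\wedge\neg\varphi)\vee{\sim}(\varphi\vee\neg\varphi)$. The logic $\mathbf{LP}$ lacks $\mathbf C$ and needs its own argument.

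**Theorem 5.1.** *Consider a rich logic, or $\mathbf{LP}$ with $\{\mathbf b\}$ minimised. Let $W$ be a set of prefixes closed under deleting letters. Let $\Gamma$ range over prenex theories with prefixes in $W$ and without proper function symbols, and $\Delta$ over all theories, in arbitrary finite signatures.*

1. *If $W$ contains neither $\forall\forall$ nor $\forall\exists$, then $\models^{\min}$ and $\models^{\min}_c$ coincide and are recursively enumerable.*
2. *If $W$ contains $\forall\forall$ but not $\forall\exists$, they coincide and are $\Pi^1_1$-complete.*
3. *If $W$ contains $\forall\exists$, then $\models^{\min}_c$ is $\Pi^1_2$-complete, and $\models^{\min}$ is many-one equivalent to validity in full second-order logic.*

*The lower bounds hold without equality, constants or function symbols.*

We prove the lower bounds for *classical* minimal entailment, where $\mathbf f\prec\mathbf t$ for all predicates and $\le$ is inclusion. The first lemma transfers them.

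**Lemma 5.1.** *Let $\Gamma,\Delta$ be classical relational theories without equality, in prenex negation normal form. For each logic of Theorem 5.1, one can compute theories $\Gamma^*,\Delta^*$ that have countermodels on exactly the same domains as $\Gamma,\Delta$. For a rich logic, $\Gamma^*$ has the same prefixes as $\Gamma$. For $\mathbf{LP}$, it has in addition a $\forall^r$-sentence for each $r$-ary predicate that occurs negated in $\Gamma\cup\Delta$.*

*Proof.* In a rich logic, replace unnegated atoms $A$ by $\mathbf IA$ and negated atoms $\neg A$ by $\mathbf CA$. The *shadow* $\hat I$ of $I$ is the classical structure whose true cells are those with non-minimal values. Then $I$ designates $\varphi^*$ iff $\hat I$ satisfies $\varphi$.

If $I$ is a minimal model of $\Gamma^*$, then $\hat I$ is a minimal model of $\Gamma$. For a smaller model of $\Gamma$ would be the shadow of some $J<I$, obtained by lowering cells to minimal values. Conversely, let $M$ be a minimal model of $\Gamma$. Choose a minimal value $u$, and a value $w$ that is minimal among the non-minimal ones. Let $I$ give the value $w$ to the true cells of $M$ and $u$ to the others. Every $J<I$ has a shadow strictly included in $M$, so $I$ is minimal.

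In $\mathbf{LP}$, write $!A$ for $A\wedge\neg A$, and let $\mathcal N$ be the set of predicates that occur negated. Replace each atom $A$ whose predicate is outside $\mathcal N$ by $!A$. For each $P\in\mathcal N$, take a new predicate $P^\dagger$, and add

$$\forall\bar x\,(\neg P(\bar x)\vee{!P^\dagger(\bar x)})\ \text{ to the premisses},\qquad \exists\bar x\,{!P(\bar x)}\ \text{ to the conclusions}.$$

Call $I$ *tame* if no cell of a predicate in $\mathcal N$ has value $\mathbf b$. Countermodels are tame, and so is everything below a tame interpretation. The shadow $\hat I$ of a tame $I$ keeps the values of the predicates in $\mathcal N$, and makes the other original predicates true where they have value $\mathbf b$. Again, $I$ designates $\varphi^*$ iff $\hat I$ satisfies $\varphi$.

For classical $M$, define $M^\circ$ as follows. It agrees with $M$ on $\mathcal N$. For each true cell $P(\bar d)$ of $M$, it gives the value $\mathbf b$ to $P^\dagger(\bar d)$ if $P\in\mathcal N$, and to $P(\bar d)$ otherwise. All remaining cells get $\mathbf f$. Then:

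- $M^\circ$ is tame, has shadow $M$, and designates the added premisses;
- $M^\circ\le N^\circ$ iff $M\subseteq N$;
- $\hat I^\circ\le I$ for every tame model $I$ of $\Gamma^*$.

If $I$ is a tame model of $\Gamma^*$ and $M\subsetneq\hat I$ is a model of $\Gamma$, then $M^\circ<I$. If $J<M^\circ$ is a model of $\Gamma^*$, then $\hat J^\circ<M^\circ$, so $\hat J\subsetneq M$. Thus both maps send countermodels to countermodels. □

**Lemma 5.2.** *Classical minimal entailment from $\forall\forall$-theories is $\Pi^1_1$-hard, already for relational theories without equality and with predicates of arity at most two.*

*Proof.* By Harel [12], the following problem is $\Sigma^1_1$-complete: given Wang tiles $T_0,\dots,T_n$, do they tile $\mathbb N\times\mathbb N$ with $T_0$ occurring infinitely often in the first column?

Take unary predicates $T_0,\dots,T_n,K$ and binary predicates $E$ (east) and $N$ (north). For each such predicate $P$, let $\Gamma$ contain $\forall\bar x\,(P(\bar x)\leftrightarrow\neg P'(\bar x))$, with $P'$ new. With a further predicate $R$, add

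$$\forall x\,(T_0(x)\to R(x)),\qquad \forall x\forall y\,(N(x,y)\wedge R(y)\to R(x)).$$

Comparable models agree on all predicates other than $R$. So a model is minimal iff $R$ consists of the points from which a finite $N$-path leads into $T_0$.

Let $\chi$ state the following:

- each point has exactly one tile, and tiles match along $E$ and $N$;
- each point has an $E$-successor and an $N$-successor;
- $N(x,y)\wedge E(x,x')\wedge E(y,y')$ implies $N(x',y')$;
- $K$ is non-empty, closed under $N$-successors, and included in $R$.

A tiling of the required kind gives a minimal model satisfying $\chi$, with $K$ the first column. Conversely, a minimal model satisfying $\chi$ has an infinite $N$-path $d_{0,0},d_{0,1},\dots$ within $K$ that meets $T_0$ infinitely often. Choose each $d_{i+1,j}$ as an $E$-successor of $d_{i,j}$. Induction on $i$ gives $N(d_{i,j},d_{i,j+1})$, so the tiles of these points form the required tiling. Hence $\Gamma\models^{\min}\neg\chi$ iff no such tiling exists. □

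For the prefix $\forall\exists$, we use an intermediate language. *Set terms* are built from $\top$, unary predicates $U$ and set variables $Z$ by complement, intersection, images $g[\cdot]$ and preimages $g^{-1}[\cdot]$, for unary function symbols $g$. A *set condition* is a Boolean combination of statements $\tau\ne\emptyset$. Inclusions are thus expressible. A *frame* interprets the symbols $g$ and $U$. A set condition is *valid* in a frame if it is true for all values of the set variables.

The next proof uses the saturation technique of Eiter and Gottlob [8].

**Lemma 5.3.** *From a set condition $\theta$, one can compute a classical relational $\forall\exists$-theory $\Gamma$ without equality, and a nullary predicate $s$, such that $\Gamma,\{\neg s\}$ has a countermodel on a domain $D$ iff $\theta$ is valid in some frame on $D$. In negation normal form, only predicates of arity at most one occur negated.*

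*Proof.* Take a binary predicate $G_g$ for each $g$. For each subterm $\tau$ of $\theta$, take a nullary predicate $q_\tau$ and a unary predicate $Y_\tau$, where $Y_U$ is $U$ itself. Call the $q_\tau$, and the $Y_\tau$ other than the $U$, *auxiliary*. Let $\Theta$ contain, for the relevant subterms,

$$\begin{gathered}
\forall x\,Y_\top x,\qquad \forall x\,(Y_{-\tau}x\leftrightarrow\neg Y_\tau x),\qquad \forall x\,(Y_{\tau\cap\sigma}x\leftrightarrow Y_\tau x\wedge Y_\sigma x),\\
\forall x\exists y\,(G_gxy\wedge(Y_{g^{-1}[\tau]}x\leftrightarrow Y_\tau y)),\\
\forall x\exists y\,(G_gxy\wedge(Y_\tau x\to Y_{g[\tau]}y)),\qquad \forall x\exists y\,(Y_{g[\tau]}x\to G_gyx\wedge Y_\tau y),\\
\forall x\,(Y_\tau x\to q_\tau),\qquad \exists y\,(q_\tau\to Y_\tau y).
\end{gathered}$$

Add to $\Theta$ the negation of $\theta$, with each statement $\tau\neq\emptyset$ replaced by $q_\tau$. If the $G_g$ are graphs of functions, $\Theta$ says that the $Y_\tau$ and $q_\tau$ correctly evaluate the terms under $Z\mapsto Y_Z$, and that $\theta$ comes out false.

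Let $\Gamma$ consist of:

- (a) $\forall x\exists y\,G_gxy$ for each $g$;
- (b) $\forall x\,(Ux\leftrightarrow\neg U'x)$ for each $U$, with $U'$ new;
- (c) $s\to q$ and $\forall x\,(s\to Yx)$ for all auxiliary $q$ and $Y$;
- (d) $s\vee\xi$ for each $\xi\in\Theta$, with the quantifiers moved to the front.

Let $M$ be a minimal model in which $s$ is true. Each $G_g$ is the graph of a function, since a surplus pair could be deleted. By (c), the auxiliary predicates are true everywhere. Suppose that some values of the set variables falsified $\theta$ in the resulting frame. Making $s$ false and giving the auxiliary predicates the corresponding values would produce a smaller model. So $\theta$ is valid in the frame.

Conversely, expand a frame validating $\theta$ to a model $M$ in which $s$ and all auxiliary predicates are true everywhere. By (a) and (b), a model $N\subseteq M$ agrees with $M$ on all $G_g$, $U$ and $U'$. It cannot satisfy $\Theta$, so $s$ is true in $N$ by (d). Then $N=M$ by (c). □

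The last lemma is a form of Thomason's reduction of second-order logic to modal frame consequence [23]. We prove it directly because we need to preserve domains. A *$\Pi^1_1$-sentence* has the form $\forall\bar X\psi$, where $\bar X$ are relation variables and $\psi$ is relational and first-order, with equality.

**Lemma 5.4.** *From a $\Pi^1_1$-sentence without finite models, one can compute a set condition that is valid in some frame on $D$ iff the sentence has a model on $D$.*

*Proof.* Let $g,h$ be compositions of function symbols, possibly empty, and let $\tau$ contain no set variables. Define

$$\begin{aligned}
\mathrm{Eq}(g,h,\tau)&:\quad \tau\cap g^{-1}[Z]\subseteq h^{-1}[Z],\\
\mathrm{Wf}(g,h,\tau)&:\quad Z\subseteq h[\tau\cap g^{-1}[Z]]\ \to\ Z=\emptyset .
\end{aligned}$$

Singleton values of $Z$ show that $\mathrm{Eq}$ is valid iff $g=h$ on $\tau$. They also show that validity of $\mathrm{Wf}$ implies $g(z)\ne h(z)$ for all $z\in\tau$. Moreover, $\mathrm{Wf}$ is valid if $g(z)<h(z)$ on $\tau$ for some well-ordering of $D$. Indeed, the least element of a non-empty $Z$ then violates the inclusion.

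Write $\psi$ using $\neg,\wedge,\exists$ and variables among $x_1,\dots,x_{k-1}$, where $k$ also exceeds all arities. Take function symbols $\pi_i,c_i$ for $1\le i\le k$. Obtain $\psi'$ by replacing each atom $R(x_{j_1},\dots,x_{j_r})$ with

$$\exists x_k\,\Big(U_R(x_k)\wedge\bigwedge_{i\le r}\pi_i(x_k)=x_{j_i}\Big).$$

For a relation variable $X$, use a set variable $Z_X$ in place of $U_R$. Every equation $e$ in $\psi'$ has the form $g(x_j)=x_l$, where $g$ is some $\pi_i$ or the identity. Take unary predicates $U_e,L_e$ for each such $e$, and impose these conditions:

1. $\mathrm{Eq}(\pi_j\circ c_i,\pi_j,\top)$ for all $j\ne i$.
2. $(Z\cap c_i[\top]\ne\emptyset\wedge Z'\ne\emptyset)\to c_i^{-1}[Z]\cap\pi_i^{-1}[Z']\ne\emptyset$ for all $i$.
3. For each $e$ as above, $\mathrm{Eq}(g\circ\pi_j,\pi_l,U_e)$, $\mathrm{Wf}(g\circ\pi_j,\pi_l,L_e)$ and $\mathrm{Wf}(\pi_l,g\circ\pi_j,-U_e\cap-L_e)$.

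Consider a frame validating them. By 1 and 2, the elements $y$ with $c_i(y)=c_i(z)$ agree with $z$ under each $\pi_j$ with $j\neq i$, and they take all values in $D$ under $\pi_i$. Changing one coordinate at a time, we see that $(\pi_1,\dots,\pi_k)$ maps $D$ onto $D^k$. By 3, $U_e=\{z\mid g(\pi_j(z))=\pi_l(z)\}$.

Define set terms for the subformulas of $\psi'$, treating set variables like predicates:

$$\tau_{U(x_j)}=\pi_j^{-1}[U],\quad \tau_e=U_e,\quad \tau_{\neg\xi}=-\tau_\xi,\quad \tau_{\xi\wedge\eta}=\tau_\xi\cap\tau_\eta,\quad \tau_{\exists x_i\xi}=c_i^{-1}[c_i[\tau_\xi]].$$

By induction and the preceding observations, $z\in\tau_\xi$ iff $\xi$ is true under the assignment $x_j\mapsto\pi_j(z)$. In $\psi'$, a set $Z$ represents the relation $\{(\pi_1(z),\dots,\pi_r(z))\mid z\in Z\}$. By surjectivity, every $r$-ary relation is represented. Hence $\top\subseteq\tau_{\psi'}$ is valid iff $\forall\bar X\psi$ is true in the structure represented by the $U_R$.

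Let $\theta$ be the conjunction of this inclusion with 1–3. A frame validating $\theta$ thus yields a model on the same domain.

Conversely, take a model on $D$, which must be infinite. Choose a bijection $(\pi_1,\dots,\pi_k):D\to D^k$, and let $c_i$ reset the $i$-th coordinate to a fixed element. Let $U_R$ contain the elements whose first $r$ coordinates lie in $R$. Define $U_e$ by the equation above. Finally, well-order $D$ and put $L_e=\{z\mid g(\pi_j(z))<\pi_l(z)\}$. This frame validates 1–3 and represents the model, so it validates $\theta$. □

*Proof of Theorem 5.1.* In case 1, $\Gamma$ is an $\exists^*\forall$-theory, so Theorem 3.3 provides finite proofs at a computable grade.

In case 2, $\Gamma$ is an $\exists^*\forall^*$-theory. A sequent is provable in $\mathsf{ME}^\omega$ iff it belongs to every set closed under the rules, which is a $\Pi^1_1$ condition. Hardness follows from Lemmas 5.1 and 5.2.

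In case 3, the definition of $\models^{\min}_c$ has the form $\forall I\,\exists J$ followed by an arithmetical condition, so it is $\Pi^1_2$. The definition of $\models^{\min}$ can be written as the validity of a second-order sentence.

For hardness, we use two facts about unsatisfiability of $\Pi^1_1$-sentences. Over arbitrary domains, second-order validity many-one reduces to it (Hintikka [13], Montague [17]). Over countable domains, it is $\Pi^1_2$-hard. Indeed, a statement $\exists R\,\forall X\,\vartheta$ with arithmetical $\vartheta$ is true iff $\forall X\,\vartheta$, conjoined with the second-order Peano axioms and written relationally, has a countable model.

We can exclude finite models by relativising the sentence to a new non-empty unary predicate and adding an axiom of infinity in new symbols. This changes neither satisfiability nor countable satisfiability. Lemmas 5.4, 5.3 and 5.1 then give both lower bounds. For $\mathbf{LP}$, the added premisses have at most one quantifier, by the last clause of Lemma 5.3. □

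**Corollary 5.1.** *For each logic of Theorem 5.1, the following hold.*

1. *No calculus with arithmetical provability is sound and complete for $\models^{\min}$ on $\forall\forall$-theories. This includes calculi whose finite proofs are checked with an oracle for first-order invalidity. For some $\forall\forall$-theory, no finite grade is adequate.*
2. *The ordinal $\delta^1_2$ is the least $\kappa$ for which $\vdash^\kappa$ coincides with $\models^{\min}_c$, even on $\forall\exists$-theories.*
3. *No calculus whose provability is definable in arithmetic of some finite order is sound and complete for $\models^{\min}$ on $\forall\exists$-theories.*

*Proof.* A $\Pi^1_1$-hard set is not arithmetical, which gives the first claim of part 1. By Theorem 3.2, entailment implies provability at every grade. If every $\forall\forall$-theory had an adequate finite grade, entailment would therefore amount to provability at all finite grades. That condition is arithmetical.

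For part 2, let $\kappa<\delta^1_2$. The grades up to $\kappa$ can be coded by a $\Delta^1_2$ well-ordering. Provability in $\mathsf{ME}^\kappa$ is $\Pi^1_1$ in this well-ordering, and hence $\Sigma^1_2$. So it is not $\Pi^1_2$-hard.

For part 3, truth in arithmetic of each finite order reduces to second-order validity. The claim follows from Tarski's undefinability theorem. □

## 6 Conclusion

Grading anti-sequents by ordinals carries the method of Bonatti and Olivetti, as used by Geibinger and Tompits, to finite theories in finite-valued first-order logics with arbitrary preorders on truth values. For rich logics and for $\mathbf{LP}$, the prefixes $\forall\forall$ and $\forall\exists$ mark the boundaries among function-free premisses. The first forces infinitary proofs. The second forces grade $\delta^1_2$ over countable domains and brings in full second-order logic over arbitrary ones.

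Several questions remain. Our classification leaves the conclusions unrestricted, and a finer one would also account for their prefixes. Infinite lattices of truth values are not covered, and neither are preferences that compare models with different domains.
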